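# A Short Convergence Proof for the Decentralized Local Stochastic Extragradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Beznosikov et al. [1] gave convergence rates for stochastic extragradient with local steps and time-varying gossip, for strongly-monotone, monotone and non-monotone variational inequalities on unbounded domains. We give a short, self-contained proof that derives all three cases from one inequality. For small stepsizes we follow the average of the nodes, and for large stepsizes we follow the nodes themselves. The argument removes the network factor from the linear rate and makes the bounded-iterates hypotheses unnecessary. The non-monotone statement needs one qualification. It holds with absolute constants for sufficiently long runs, and for all runs if its first term may depend on the network. A one-dimensional example shows that without such a qualification it is false.

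## 1 Introduction

Many learning problems, including adversarial training, ask for an equilibrium of an operator whose data is spread over a network. Each of $M$ nodes has a stochastic oracle for an operator $F_m:\mathbb R^n\to\mathbb R^n$. With $F=\frac1M\sum_m F_m$, the nodes seek a solution $z^*$ of the Minty variational inequality
$$\langle F(z),z-z^*\rangle\ge0\qquad\text{for all }z\in\mathbb R^n.\tag{1}$$
Convex-concave saddle-point problems are a special case.

Theorem 4.1 of [1] analyzes extragradient steps interleaved with gossip under a very weak assumption on the network. The difficulty is that disagreement between the nodes biases the oracle. This bias is multiplied by the distance to the solution, which is not bounded in advance.

**Our contributions.**

1. We prove the theorem from two short lemmas. The first bounds the consensus error by the triangle inequality, with no recursion to solve. The second is a one-step inequality shared by all three cases. Boundedness of the iterates then follows from one quadratic inequality.
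2. We allow stepsizes of order $1/L$ however slowly the network mixes. When the stepsize is too large for the consensus estimate, that estimate is not needed: each node's own oracle error is already within the error that the theorem allows.
3. We show that the non-monotone bounds of [1] cannot hold with absolute constants for every run length, and we prove them with the qualification above. If the residual is measured at the nodes, no qualification is needed.

## 2 Related Work

**The original analysis.** The only earlier proof we know at this generality is in the supplement of [1]. It establishes boundedness separately for the monotone and non-monotone cases (Sections C.3.1 and C.4.1 there), and each case has a second estimate for bounded iterates. The network assumption is that of Koloskova et al. [2], who handle it through recursions for the squared consensus error over windows of iterations. We use no lemma from either paper.

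**Techniques.** The individual tools are classical. The extragradient identity in Lemma A.2 underlies [3, 4]. Bounding the largest distance to a solution by a quadratic inequality follows the analysis of inexact proximal methods in [5]. Unrolling the gossip recursion appears in [6, 7], and treating the average as a perturbed iterate appears in [2, 6, 8]. The sum of the nodes' squared distances is used as a potential in [9]. What we add is the switch between the two potentials and the resulting common proof.

**Federated variational inequalities.** Recent works [10, 11, 12] obtain sharper rates for server-based averaging, affine operators or structured noise. They do not treat the general networks considered here. The choice in [11] between single-worker and minibatch algorithms resembles our two regimes, but our switch occurs only in the analysis.

## 3 Algorithm

The method is Algorithm 1 of [1]. Every node starts at $z_m^0=z^0$. For $k=0,\dots,K$, a mixing matrix $W^k$ is drawn and node $m$ computes
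$$
\begin{aligned}
z_m^{k+1/3}&=z_m^k-\gamma F_m(z_m^k,\xi_m^k),\\
z_m^{k+2/3}&=z_m^k-\gamma F_m(z_m^{k+1/3},\xi_m^{k+1/3}),\\
z_m^{k+1}&=\textstyle\sum_i w^k_{m,i}\,z_i^{k+2/3}.
\end{aligned}
$$
Mixing matrices are symmetric, doubly stochastic and supported on the current communication graph. A local step corresponds to $W^k=I$. All samples and matrices are drawn independently, and the law of $W^k$ may depend on $k$. We write $J=\frac1M\mathbf 1\mathbf 1^\top$ and $P=I-J$.

**Assumption 3.1 (Expected consensus rate).** There are $p\in(0,1]$ and an integer $\tau\ge1$ such that, for all $Z\in\mathbb R^{n\times M}$ and all integers $0\le l\le K/\tau$,
$$\mathbb E\|ZW^{l\tau}\cdots W^{(l+1)\tau-1}-ZJ\|_F^2\le(1-p)\|Z-ZJ\|_F^2.$$

## 4 Setting and Assumptions

The following conditions are required for all $m$, $z$ and $z'$.

**Assumption 4.1 (Lipschitzness).** $\|F_m(z)-F_m(z')\|\le L\|z-z'\|$.

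**Assumption 4.2.** Problem (1) has a solution $z^*$, and one of the following holds.

- **(SM)** $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for some $\mu>0$.
- **(M)** The same inequality holds with $\mu=0$.
- **(NM)** Nothing beyond (1) is assumed.

Taking $z=z^*-sF(z^*)$ in (1) and letting $s\downarrow0$ shows that $F(z^*)=0$.

**Assumption 4.3 (Bounded noise).** $\mathbb EF_m(z,\xi)=F_m(z)$ and $\mathbb E\|F_m(z,\xi)-F_m(z)\|^2\le\sigma^2$.

**Assumption 4.4 ($D$-heterogeneity).** $\|F_m(z)-F(z)\|\le D$.

## 5 Main Results

Let $K\ge1$ and $N=K+1$. A bar denotes the average over the nodes. For $R>0$, put
$$\hat z=\frac1N\sum_{k=0}^K\bar z^{k+1/3},\qquad \Delta=\frac\tau p\Big(\frac{\tau D^2}p+\sigma^2\Big),\qquad \gamma_R=\Big(\frac{R}{10LN\sqrt\Delta}\Big)^{1/2}.$$
A stepsize restriction with a zero denominator is void. The residuals at the average and at the nodes are
$$\mathcal R_{\rm avg}=\frac1N\sum_{k=0}^K\mathbb E\|F(\bar z^k)\|^2,\qquad \mathcal R_{\rm loc}=\frac1{NM}\sum_{k=0}^K\sum_{m=1}^M\mathbb E\|F(z_m^k)\|^2.$$

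**Theorem 5.1 (Main theorem).** Suppose that Assumptions 3.1 and 4.1–4.4 hold and $0<\gamma\le\frac1{4L}$.

- **Strongly-monotone case.** Under (SM),
$$\mathbb E\|\bar z^{N}-z^*\|^2\le\Big(1-\frac{\gamma\mu}2\Big)^N\|z^0-z^*\|^2+\frac{24\gamma\sigma^2}{\mu M}+\frac{2800\gamma^2L^2\Delta}{\mu^2}.\tag{2}$$
- **Monotone case.** Under (M), if $\mathcal C\ni z^0,z^*$ has diameter at most $R$ and $\gamma\le\gamma_R$, then
$$\sup_{z\in\mathcal C}\mathbb E\langle F(z),\hat z-z\rangle\le13\Big(\frac{R^2}{\gamma N}+\frac{\gamma\sigma^2}M\Big).\tag{3}$$
- **Non-monotone case.** Under (NM), if $\|z^0-z^*\|\le R$ and $\gamma\le\gamma_R$, then
$$\mathcal R_{\rm loc}\le206\Big(\frac{R^2}{\gamma^2N}+\frac{\sigma^2}M\Big).\tag{4}$$
If also $\gamma\le\frac p{8\tau L}$, the same bound holds for $\mathcal R_{\rm avg}$.

Appendix A contains the proof. We now choose $\gamma$ and compare the results with the five bounds (6)–(10) of [1, Theorem 4.1]. Here $O$ hides only absolute constants, and $\tilde O$ also hides logarithms.

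**Strongly-monotone case.** Fix $\gamma_0\le\frac1{4L}$ and set
$$A=\frac{\sigma^2}{\mu^2MN}+\frac{L^2\Delta}{\mu^4N^2},\qquad \lambda=\ln\Big(3+\frac{\|z^0-z^*\|^2}A\Big),\qquad\gamma=\min\Big\{\gamma_0,\frac{2\lambda}{\mu N}\Big\},$$
with $\gamma=\gamma_0$ if $A=0$. The first term of (2) is at most $\|z^0-z^*\|^2e^{-\gamma_0\mu N/2}+A$, and the others are $O(\lambda^2A)$. Hence
$$\mathbb E\|\bar z^{K+1}-z^*\|^2\le\|z^0-z^*\|^2e^{-\gamma_0\mu K/2}+\tilde O\Big(\frac{\sigma^2}{\mu^2MK}+\frac{L^2\Delta}{\mu^4K^2}\Big).$$
The choice $\gamma_0=\frac p{4\tau L}$ gives [1, (6)], whose exponential factor is $\exp(-\frac{\mu Kp}{240L\tau})$. The choice $\gamma_0=\frac1{4L}$ improves this factor to $\exp(-\frac{\mu K}{8L})$.

**Monotone case.** With $\gamma=\min\{\frac1{4L},\frac{R\sqrt M}{\sigma\sqrt N},\gamma_R\}$, the bound (3) becomes
$$O\Bigg(\frac{LR^2}K+\frac{\sigma R}{\sqrt{MK}}+\sqrt{\frac{LR^3\sqrt\Delta}K}\Bigg).$$
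This is [1, (7)] without its fourth term.

The bound [1, (8)] assumes $\|\bar z^k\|\le\Omega$. It has the same first two terms and contains the term $R\sqrt{H/K}$, where $H=(\Omega+R)L\sqrt\Delta+\Delta$. That term dominates our third, so [1, (8)] follows without the assumption. The extra cap $\gamma\le R/\sqrt{KH}$ used there may also be imposed, since it adds only $O(R\sqrt{H/K})$ to (3).

**Non-monotone case.** Let $\|z^0\|,\|z^*\|\le\Omega$ and $R=2\Omega$. The bounds [1, (9), (10)] on $\mathcal R_{\rm avg}$ each consist of
$$O\Big(\frac{L^2\Omega^2}K+\frac{\sigma^2}M+L\Omega\sqrt\Delta\Big)\tag{5}$$
and one more term. That term is $(L\Omega\Delta^{3/4}/K)^{1/2}$ in general and $(L\Omega\Delta)^{2/3}K^{-1/3}$ for bounded iterates.

With $\gamma=\min\{\frac1{4L},\gamma_R\}$, our theorem bounds $\mathcal R_{\rm loc}$ by (5). With $\gamma=\min\{\frac p{8\tau L},\gamma_R\}$, it gives
$$\mathcal R_{\rm avg}=O\Big(\frac{\tau^2}{p^2}\cdot\frac{L^2\Omega^2}K+\frac{\sigma^2}M+L\Omega\sqrt\Delta\Big).\tag{6}$$
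Thus both bounds of [1] hold for all $K$ if the constant in their first term may depend on $\tau/p$.

They hold with absolute constants once $K\ge(\tau/p)^2L\Omega/\sqrt\Delta$, since the last term of (6) then absorbs the first. They also hold with absolute constants when $\Delta=0$, since the nodes then coincide and $\mathcal R_{\rm avg}=\mathcal R_{\rm loc}$. The remaining reading, with absolute constants for all $K$, is false.

**Proposition 5.2.** Fix $c\ge1$. For each $N\ge2$ there is an instance of (NM) with $L=2c$, $\Omega=3$, $\sigma=0$ and $\Delta=N^{-4}$ such that, for every $0<\gamma\le c/L$, all $\|\bar z^k\|\le\Omega$ and $\mathcal R_{\rm avg}\ge c'/\ln N$. Here $c'>0$ is an absolute constant.

On these instances the right-hand sides of [1, (9), (10)] are $O(c^2/N)$. Appendix B gives the construction. We do not claim that the power of $\tau/p$ in (6) is optimal.

**Remark 5.3 (Version of the statement).** We follow the published statement in [1]. In the version titled *A Decentralized Local Stochastic Extragradient Approach for Variational Inequalities*, the formulas of Theorem 4.1 are corrupted. Read literally, they fail already for $M=1$ and $\sigma=D=0$.

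Its non-monotone bounds would force $\bar z^K\to z^*$, which fails for $F\equiv0$. Its monotone bounds evaluate $F$ at the output instead of at $z$ and claim the rate $1/K$. Take $\|z^0\|=L=1$, $\gamma\le1$ and $\mathcal C$ the unit ball. For $\hat z$, that gap is at least of order $K^{-1/2}$ when $F$ is the identity on $\mathbb R$ clipped to $[-K^{-1/2},K^{-1/2}]$. The same is true for the last iterate when $F$ is a planar quarter turn scaled by $K^{-1/2}$.

## 6 Conclusion

Decentralized local extragradient can be analyzed as one inexact extragradient sequence, formed by the average for small stepsizes and by the nodes for large ones. The squared distance and the gap are convex in the iterate, so they pass from the nodes to the average at no cost. The operator residual is not convex in general, which is why only the non-monotone case retains a network factor outside $\Delta$.

# Supplementary Material

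## A Proof of Theorem 5.1

### A.1 Notation

For random $n\times M$ matrices, put $(Z,Z')=\frac1M\mathbb E\operatorname{tr}(Z^\top Z')$ and $|Z|=(Z,Z)^{1/2}$. We identify a vector $z$ with the matrix $[z,\dots,z]$. Each $W^k$ commutes with $J$ and $P$, and right multiplication by $J$, $P$ or $W^k$ does not increase $|\cdot|$.

For $Z=[z_1,\dots,z_M]$, let
$$\Phi(Z)=[F_1(z_1),\dots,F_M(z_M)],\qquad F(Z)=[F(z_1),\dots,F(z_M)].$$
Then
$$|\Phi(Z)-F(Z)|\le D,\qquad|\Phi(Z)J-F(ZJ)|\le L|ZP|,\qquad|\Phi(Z)P|\le D+L|ZP|.\tag{7}$$
The first bound is Assumption 4.4. For the other two, replace $\Phi(Z)$ by $\Phi(ZJ)$ at cost $L|ZP|$, and use $\Phi(ZJ)J=F(ZJ)$.

Let $X_k$ and $Y_k$ have columns $z_m^k$ and $z_m^{k+1/3}$. The algorithm reads
$$Y_k=X_k-\gamma(\Phi(X_k)+U_k),\qquad X_{k+1}=\big(X_k-\gamma(\Phi(Y_k)+V_k)\big)W^k,$$
where $U_k$ and $V_k$ are the oracle noises. Given all mixing matrices and all earlier samples, each noise matrix has independent, centered columns. Hence
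$$|U_k|,|V_k|\le\sigma,\qquad |U_kJ|,|V_kJ|\le\sigma/\sqrt M.$$
By Lipschitzness and induction, all iterates have finite norm.

Finally, set
$$t=\min\{\tau/p,N\},\qquad\beta=10\gamma L\sqrt\Delta.$$
Note that $t\ge1$ and $t^2D^2+t\sigma^2\le\Delta$. Call $\gamma$ *small* if $8\gamma Lt\le1$, and *large* otherwise.

### A.2 Consensus error

**Lemma A.1.** If $\gamma$ is small, then $\delta:=\max_{k\le K}\max\{|X_kP|,|Y_kP|\}\le\beta/L$.

*Proof.* Fix $k\le K$. Since $X_0P=0$,
$$X_kP=-\gamma\sum_{j<k}(\Phi(Y_j)+V_j)\,PW^j\cdots W^{k-1}.$$
Let $\ell_j$ be the number of complete blocks $\{l\tau,\dots,(l+1)\tau-1\}$ inside $\{j,\dots,k-1\}$, and put $\rho_j=(1-p/2)^{\ell_j}$. Both $Z=\Phi(Y_j)$ and $Z=V_j$ are independent of $W^j,\dots,W^{k-1}$. Applying Assumption 3.1 to each block in turn, with $\sqrt{1-p}\le1-p/2$, gives
$$|ZPW^j\cdots W^{k-1}|\le\rho_j|ZP|.$$
Since $\ell_j\ge\lfloor(k-j)/\tau\rfloor-1$ and $\rho_j\le1$,
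$$\sum_j\rho_j^2\le\sum_j\rho_j\le\min\{\tau+2\tau/p,\,N\}\le3t.$$

The terms containing $V_j$ are pairwise orthogonal, by the conditional centering. For the other terms we use the triangle inequality and (7). This gives
$$|X_kP|\le3\gamma t(D+L\delta)+\gamma\sigma\sqrt{3t},\qquad|Y_kP|\le|X_kP|+\gamma(D+L\delta+\sigma).$$
Thus $\delta\le4\gamma t(D+L\delta)+3\gamma\sigma\sqrt t$. As $4\gamma tL\le\frac12$, we get $\delta\le\gamma(8tD+6\sigma\sqrt t)$, which is at most $10\gamma\sqrt\Delta$ by Cauchy–Schwarz. ∎

### A.3 One step

Define
$$(\Pi,\varepsilon^2)=\begin{cases}(J,\ \beta^2+\sigma^2/M)&\text{if $\gamma$ is small},\\(I,\ D^2+\sigma^2)&\text{if $\gamma$ is large},\end{cases}$$
and
$$x_k=X_k\Pi,\quad y_k=Y_k\Pi,\quad g_k=(\Phi(X_k)+U_k)\Pi,\quad h_k=(\Phi(Y_k)+V_k)\Pi.$$
In both regimes, $y_k=x_k-\gamma g_k$ and $x_{k+1}=(x_k-\gamma h_k)W^k$.

**Lemma A.2.** Let $\gamma\le\frac1{4L}$. Then
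$$\varepsilon^2\le\frac{\sigma^2}M+\beta^2\min\Big\{N,\frac1{\gamma L}\Big\}.\tag{8}$$
Moreover, for every fixed $z\in\mathbb R^n$ and $k\le K$, the distances $r_k=|x_k-z|$ satisfy
$$r_{k+1}^2+2\gamma(F(y_k),y_k-z)+\frac{\gamma^2}2|g_k|^2\le r_k^2+2\gamma\beta r_k+12\gamma^2\varepsilon^2.\tag{9}$$

*Proof.* The error $h_k-F(y_k)$ is the orthogonal sum of the bias $b_k=\Phi(Y_k)\Pi-F(y_k)$ and the noise $V_k\Pi$.

If $\gamma$ is small, then $|b_k|\le\beta$ by (7) and Lemma A.1, and (8) is immediate.

If $\gamma$ is large, then $|b_k|\le D$ by (7). From $1/t<8\gamma L$ we get
$$D\le\frac{\sqrt\Delta}t\le\beta,\qquad\varepsilon^2\le\frac\Delta t\le\min\{t\beta^2,\ 8\gamma L\Delta\},$$
which implies (8).

In both regimes, therefore, $|b_k|\le\min\{\beta,\varepsilon\}$ and $|h_k-F(y_k)|\le\varepsilon$. The same argument gives $|g_k-F(x_k)|\le\varepsilon$.

Since $zW^k=z$, expanding the square yields
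$$r_{k+1}^2\le|x_k-\gamma h_k-z|^2=r_k^2-2\gamma(h_k,y_k-z)+\gamma^2|h_k-g_k|^2-\gamma^2|g_k|^2.$$
By Lipschitzness,
$$|h_k-g_k|^2\le(\gamma L|g_k|+2\varepsilon)^2\le\tfrac18|g_k|^2+8\varepsilon^2.$$
The noise $V_k\Pi$ is orthogonal to $y_k-z$. Replacing $h_k$ by $F(y_k)$ in the inner product therefore costs at most
$$2\gamma|b_k|(r_k+\gamma|g_k|)\le2\gamma\beta r_k+\gamma^2\big(\tfrac14|g_k|^2+4\varepsilon^2\big).$$
These three displays give (9). ∎

### A.4 The three cases

**Strongly-monotone case.** Take $z=z^*$. Then
$$(F(y_k),y_k-z^*)\ge\mu|y_k-z^*|^2\ge\tfrac\mu2r_k^2-\mu\gamma^2|g_k|^2.$$
Since $\gamma\mu\le\gamma L\le\frac14$, the terms with $g_k$ in (9) can be dropped. Using $2\beta r_k\le\frac\mu2r_k^2+2\beta^2/\mu$ and (8), we obtain
$$r_{k+1}^2\le\Big(1-\frac{\gamma\mu}2\Big)r_k^2+\frac{12\gamma^2\sigma^2}M+\frac{14\gamma\beta^2}\mu.$$
Summing the geometric series proves (2), because $\mathbb E\|\bar z^N-z^*\|^2=|(x_N-z^*)J|^2\le r_N^2$.

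**A common bound for the other two cases.** Put $B^2=R^2+N\gamma^2\sigma^2/M$. The condition $\gamma\le\gamma_R$ says that $N\gamma\beta\le R$. By (8), it follows that $N\gamma^2\varepsilon^2\le B^2$.

Let $s=\max_{k\le N}|x_k-z^*|$. At $z=z^*$, the inner product in (9) is nonnegative by (1). Summing (9) up to the index that attains $s$ gives
$$s^2\le B^2+2Bs+12B^2,\qquad\text{so}\qquad s\le5B.$$
If $z$ is within distance $R$ of both $z^0$ and $z^*$, then $r_0\le B$ and every $r_k\le6B$. Summing (9) at this $z$ gives
$$\sum_{k=0}^K\Big[2\gamma(F(y_k),y_k-z)+\frac{\gamma^2}2|g_k|^2\Big]\le25B^2.\tag{10}$$

**Monotone case.** For $z\in\mathcal C$, monotonicity in each column gives
$$(F(y_k),y_k-z)\ge(F(z),y_k-z)=\mathbb E\langle F(z),\bar z^{k+1/3}-z\rangle.$$
Dividing (10) by $2\gamma N$ proves (3).

**Non-monotone case.** Use (10) at $z=z^*$, together with (1) and $|F(x_k)|^2\le2|g_k|^2+2\varepsilon^2$:
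$$\frac1N\sum_{k=0}^K|F(x_k)|^2\le\frac{102B^2}{\gamma^2N}.$$
If $\gamma$ is large, the left side is $\mathcal R_{\rm loc}$. If $\gamma$ is small, which includes every $\gamma\le\frac p{8\tau L}$, it is $\mathcal R_{\rm avg}$. In that case Lemma A.1 gives $\mathcal R_{\rm loc}\le2\mathcal R_{\rm avg}+2\beta^2\le206B^2/(\gamma^2N)$. This proves (4) and the theorem. ∎

**Remark.** The cube-root stepsize of [1, (10)] is not needed, but (9) covers it too. Suppose $\|\bar z^k\|,\|z^*\|\le\Omega$ and $\gamma=\min\{\frac p{8\tau L},(\frac{\Omega^2}{NL\Delta})^{1/3}\}$. Summing (9) at $z^*$ with $r_k\le2\Omega$ gives
$$\mathcal R_{\rm avg}=O\Big(\frac{\Omega^2}{\gamma^2N}+L\Omega\sqrt\Delta+\frac{\sigma^2}M+\gamma^2L^2\Delta\Big).$$
The last term is at most the first, so this is (6) plus $O((L\Omega\Delta)^{2/3}K^{-1/3})$.

## B Proof of Proposition 5.2

Take $n=1$, $M=2$, $\sigma=0$, $D=N^{-3}$, $z^0=3$, and
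$$F(z)=\min\{z,|z-2|\},\qquad F_1=F-D,\qquad F_2=F+D.$$
These operators are $1$-Lipschitz, hence $L$-Lipschitz, and (1) holds with $z^*=0$. Let $W^k=I$ for $k<K$ and $W^K=J$. Then $p=1$, $\tau=N$ and $\Delta=N^{-4}$. The stepsize satisfies $\gamma\le c/L=\frac12$.

From a point with $F_m(z)>0$, an extragradient step moves left by an amount between $\frac\gamma2F_m(z)$ and $\frac{3\gamma}2F_m(z)$. This is less than $F_m(z)$, so the step cannot reach a zero of $F_m$. Thus node 1 decreases within $(2+D,3]$, node 2 decreases within $(-D,3]$, and each step has length at most $3\gamma$. In particular, all averages lie in $[-3,3]$, and
$$F(\bar z^k)\ge\tfrac12\qquad\text{for }k\le\min\{K,\tfrac1{6\gamma}\}.$$

On each of $[2,3]$, $[1,2]$ and $[0,1]$, the function $F_2$ has constant slope $\pm1$ and values in $[D,2]$. A step within such an interval multiplies $F_2$ by at most $1-\gamma/2$ if the slope is $1$, and by at least $1+\gamma/2$ if it is $-1$. Node 2 therefore leaves each interval within $O(\gamma^{-1}\ln N)$ steps. So it is negative for $k_1\le k\le K$, where $k_1=c_1\gamma^{-1}\ln N$ and $c_1$ is an absolute constant. For these $k$ we have $\bar z^k\in[\frac12,\frac32]$, and again $F(\bar z^k)\ge\frac12$.

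If $k_1\le N/2$, the second range contains at least $\lfloor N/2\rfloor$ indices. Otherwise $\frac1{6\gamma}>\frac N{12c_1\ln N}$, and the first range contains at least a constant multiple of $N/\ln N$ indices. In either case $\mathcal R_{\rm avg}\ge c'/\ln N$. ∎
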